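# On the Limits of Entropic Criteria for Secret Key Agreement via Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiterminal secret key agreement, the joint entropies of the users' observations determine the secrecy capacity and the rate of communication for omniscience. For hypergraphical sources, Chan, Mukherjee, Kashyap and Zhou showed that they also decide whether omniscience minimizes the discussion rate. We determine how far this extends to finite linear sources with $m\ge3$ users, all active and vocal, under arbitrary interactive and randomized discussion. The entropies determine the minimum discussion rate up to a factor of exactly $\frac{(m-2)(3m-5)}{2(m-1)}$: the known helper-set bound is always within this factor, and two binary linear sources with identical entropies can differ by it. If omniscience is optimal for a binary linear source, then its rate is at most $1+\frac12\log_2(m-2)$ times the minimum rate of any source with the same entropies. This factor is attained whenever $m-2$ is a power of two. In particular, no entropic condition characterizes the optimality of omniscience for linear sources, even with four users.

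## I. Introduction

We study the model of Csiszár and Narayan [1], in which users with correlated observations talk in public to agree on a secret key. The largest key rate is the secrecy capacity $C_S$, and the least discussion rate that attains it is the communication complexity $R_S$. One way to attain $C_S$ is to let everyone recover the whole source, which takes the omniscience rate $R_{CO}\ge R_S$.

Tyagi [3] gave a multi-letter formula for $R_S$ with two users, and [4] extended his lower bound to more users. Chan, Mukherjee, Kashyap and Zhou [2] made that bound single-letter and relaxed it to an *entropic* bound, meaning one computed from the joint entropies alone. They obtained an entropic sufficient condition for $R_S=R_{CO}$, which is also necessary for hypergraphical sources. They also exhibited a linear source that violates the condition although omniscience is optimal for it.

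A stronger entropic bound, now called the helper-set bound, appeared in [5]. Chan [6] subsumed it in a bound with an auxiliary variable and determined $R_S$ for hypergraphical sources, but found his bound loose for the linear example of [2]. For linear sources, [7] treats one-shot linear discussion. We know of no earlier bound with a multiplicative guarantee for all linear sources.

We ask how well *any* entropic bound or condition can do on linear sources. Worst-case communication for a given complexity profile has been studied in algorithmic information theory, for two and three parties [8], [9]. The hard inputs there have mutual information that cannot be extracted, whereas two linear observations can always extract theirs. Our contributions, for $m\geq 3$ users with no helpers or silent users, are the following.

1. For every linear source, $R_S$ is at most $\kappa_m$ times the helper-set bound, where
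$$\kappa_m:=\frac{(m-2)(3m-5)}{2(m-1)}.$$
2. For every $m$, two binary linear sources with the same entropies have communication complexities in the ratio $\kappa_m$. So no entropic bound has a better guarantee.
3. For binary linear sources, omniscience can be optimal only if $R_{CO}$ is at most $\lambda_m$ times the helper-set bound, where
$$\lambda_m:=1+\tfrac12\log_2(m-2).$$
4. For $m=2^d+2$ with $d\geq1$, two binary linear sources with the same entropies have $R_S=R_{CO}$ and $R_S=R_{CO}/\lambda_m$, respectively.

Section II gives the smallest example, and Section III formulates the problem. Section IV treats bounds on $R_S$, and Section V treats conditions for optimality. Section VI discusses what remains open. The longer proofs are in the appendices.

## II. Motivation

**Example 2.1.** Let $x,y,c,a,b,e,g_1,g_2$ be independent uniform bits, and write $g=(g_1,g_2)$. Consider two sources:

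| User | $\mathsf Z_i$ | $\mathsf Z'_i$ |
|---|---|---|
| 1 | $(x,c,g)$ | $(a,e,g)$ |
| 2 | $(y,c,g)$ | $(b,e,g)$ |
| 3 | $(x\oplus y,c)$ | $(a,b)$ |
| 4 | $g$ | $g$ |

Without $g$, the first three rows are a familiar pair of distributions with equal entropies [13]. Hence all joint entropies of $\mathsf Z_V$ and $\mathsf Z'_V$ agree. Both have $C_S=2$ and $R_{CO}=3$.

For $\mathsf Z'_V$, the two messages $a\oplus g_1$ and $b\oplus g_2$ make $g$ a secret key. For $\mathsf Z_V$, the key must use all of user 3's observation, so users 1 and 2 must compute $x\oplus y$. Doing so discloses $x$ and $y$ to everyone who holds the key. Theorem 5.2 makes this precise and gives $R_S(\mathsf Z_V)=3$ and $R_S(\mathsf Z'_V)=2$.

## III. Problem Formulation

### A. Communication Complexity

We use the basic scenario of [2, Section IV], with a set $V$ of $m\ge3$ users. User $i$ observes $n$ i.i.d. samples $\mathsf Z_i^n$ of a finite source and has independent private randomness $\mathsf U_i$. After an interactive public discussion $\mathsf F$, all users must recover a key $\mathsf K$ with vanishing error probability. The key must satisfy $\log|K|-H(\mathsf K|\mathsf F)=o(n)$.

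Write $r_i$ for the discussion rate of user $i$, and put $r(B):=\sum_{i\in B}r_i$ and $[t]:=\{1,\dots,t\}$. Then $R_S$ is the least $r(V)$ with which the key rate $C_S$ is achievable.

**Proposition 3.1** ([1], [10]). *We have $R_S\le R_{CO}=H(\mathsf Z_V)-C_S$ and*
$$C_S=I(\mathsf Z_V):=\min_{\mathcal P}\frac{\sum_{C\in\mathcal P}H(\mathsf Z_C)-H(\mathsf Z_V)}{|\mathcal P|-1},$$
*where $\mathcal P$ ranges over the partitions of $V$ with at least two parts.*

There is a unique finest minimizer $\mathcal P^*$, the fundamental partition [11]. We call its parts *blocks* and put $w_C:=I(\mathsf Z_C\wedge\mathsf Z_{V\setminus C})$. Then $w_C\ge C_S$, with equality if there are only two blocks. Moreover,
$$R_{CO}=\sum_{C\in\mathcal P^*}[H(\mathsf Z_C)-C_S],\qquad I(\mathsf Z_C)>C_S\ \text{ for blocks with }|C|\ge2.\tag{3.1}$$
The inequality holds because otherwise splitting $C$ would give a finer minimizer.

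### B. Linear Sources and Twins

A source is *linear* if each $\mathsf Z_i$ is a linear function of one uniform vector over a finite field $\mathbb F$. We identify $\mathsf Z_i$ with the space $Z_i$ of linear forms that user $i$ can evaluate, and write $Z_B:=\sum_{i\in B}Z_i$. With logarithms to base $|\mathbb F|$, we have $H(\mathsf Z_B)=\dim Z_B$. A source is *binary linear* if it is linear over $\mathbb F_2$. This includes every linear source of characteristic two.

**Definition 3.1.** Two sources are *twins* if their entropy functions $B\mapsto H(\mathsf Z_B)$ coincide. A bound or condition is *entropic* if it depends only on this function.

## IV. Entropic Bounds on the Communication Complexity

### A. Preliminaries on the Helper-Set Bound

**Proposition 4.1** ([5, Theorem 4.1]). *If the rates $r_V$ achieve $C_S$, then for every nonempty $B\subseteq V$ and every partition $\mathcal Q$ of $B$,*
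$$r(V\setminus B)\ge(|\mathcal Q|-1)C_S-\sum_{D\in\mathcal Q}H(\mathsf Z_D)+H(\mathsf Z_B).\tag{4.1}$$

For $|\mathcal Q|=1$ the inequality is trivial. Let $R_H$ be the minimum of $r(V)$ over $r_V\ge0$ satisfying (4.1). It is entropic, and $R_H\le R_S$ for every finite source. We use (4.1) one block at a time.

**Lemma 4.1.** *Let $r_V\geq0$ satisfy (4.1), and let $C$ be a block. For every family $\mathcal Q$ of disjoint nonempty subsets of $C$, with union $S$,*
$$\sum_{D\in\mathcal Q}[C_S+r(D)-H(\mathsf Z_D)]+H(\mathsf Z_S|\mathsf Z_{V\setminus C})\le f_C:=r(C)-(w_C-C_S).\tag{4.2}$$
*In particular, $f_C\ge0$, and for $B\subsetneq C$,*
$$r(B)\ge I(\mathsf Z_B\wedge\mathsf Z_{V\setminus C}|\mathsf Z_{C\setminus B}).\tag{4.3}$$

*Proof.* Apply (4.1) to the partition $\mathcal Q\cup(\mathcal P^*\setminus\{C\})$ of $S\cup(V\setminus C)$. Since $\mathcal P^*$ is a minimizer, the entropies of the other blocks sum to $(|\mathcal P^*|-1)C_S+H(\mathsf Z_{V\setminus C})-w_C$. Substituting gives (4.2). The two special cases are $\mathcal Q=\emptyset$ and $\mathcal Q=\{C\setminus B\}$. ∎

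### B. Main Results

**Theorem 4.1.** *Every linear source satisfies $R_H\le R_S\le\kappa_mR_H$.*

*Proof.* See Appendix A. ∎

Since $\kappa_3=1$, this gives $R_S=R_H$ for three users. In general $\kappa_m=\frac32(m-2)-\frac{m-2}{m-1}$.

The program defining $R_H$ has exponentially many constraints, but a closed form is nearly as good. Given an ordering $1,\dots,k$ of a block $C$, define for $0\le t<j\le k$
$$\epsilon(j,t):=\big[C_S-I(\mathsf Z_j\wedge\mathsf Z_{V\setminus C},\mathsf Z_{[t]})\big]^+,\qquad\epsilon_j:=\epsilon(j,j-1).\tag{4.4}$$
Call the ordering *greedy* if each user in turn is chosen to maximize $\epsilon_j$.

**Corollary 4.1.** *Order each block greedily, and let*
$$R_G:=\sum_{C\in\mathcal P^*}\Big[w_C-C_S+\sum_{j\in C}\epsilon_j\Big].$$
*Then $R_G\le R_H$ for every finite source, and $R_S\le2(m-2)R_G$ for every linear source.*

*Proof.* See Appendix A-3. ∎

The sum $\sum_C(w_C-C_S)$ is the entropic bound of [2, Theorem 4.1]. That bound can vanish while $R_S>0$ [2, Example 4.3]. The terms $\epsilon_j$ repair this defect for all linear sources. Given $\mathcal P^*$, they take $O(m^2)$ entropy evaluations.

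**Theorem 4.2.** *For every $m\ge3$ there are binary linear twins with $R_S(\mathsf Z_V)=\kappa_mR_S(\mathsf Z'_V)>0$.*

*Proof.* The twins are those of Example 4.1 below. See Appendix C-2. ∎

Thus every entropic lower bound valid for binary linear sources is loose by at least $\kappa_m$ on $\mathsf Z_V$. Every entropic upper bound is loose by at least $\kappa_m$ on $\mathsf Z'_V$. The bounds in Theorem 4.1 meet both limits.

### C. Construction of Twins

Both of our constructions rest on the following observation.

**Lemma 4.2.** *Let $(\mathsf A,\mathsf X_1,\dots,\mathsf X_k)$ be linear, with $\mathsf A$ uniform on $\mathbb F^k$ and*
$$I(\mathsf X_B\wedge\mathsf A)=|B|\qquad\text{for all }B\subseteq[k].\tag{4.5}$$
*Let $\mathsf X^0_{[k]}$ be independent of $\mathsf A$ and distributed as $\mathsf X_{[k]}$ given $\mathsf A=0$. Then replacing each $\mathsf X_i$ by $\mathsf X_i':=(\mathsf A_i,\mathsf X^0_i)$ produces a twin.*

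*Proof.* By linearity, $H(\mathsf X^0_B)=H(\mathsf X_B|\mathsf A)$. Hence $H(\mathsf X'_B)=|B|+H(\mathsf X_B|\mathsf A)=H(\mathsf X_B)$. Likewise $H(\mathsf X'_B,\mathsf A)=k+H(\mathsf X_B|\mathsf A)=H(\mathsf X_B,\mathsf A)$. ∎

**Example 4.1.** Let $k=m-1$ and $V=\{0\}\cup[k]$. Take $\mathbb F$ of characteristic two with $|\mathbb F|\ge k$. User 0 observes a uniform $\mathsf A\in\mathbb F^k$. The other observations in $\mathsf Z_V$ have two independent parts.

- *Shares.* Every user in $[k]$ holds $\mathsf A_1$. For each $S\subseteq[k]$ with $|S|\ge2$, the users of $S$ hold one symbol each, drawn uniformly subject to their sum being $\mathsf A_{|S|}$. These draws are independent given $\mathsf A$. This is the standard sharing by qualified sets [14].
- *Pairwise keys.* Each pair of users in $[k]$ holds $k$ independent uniform symbols in common.

The shares of a set $B$ determine $\mathsf A_1,\dots,\mathsf A_{|B|}$ and are independent of the remaining coordinates. So (4.5) holds.

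To form $\mathsf Z'_V$, transform the shares by Lemma 4.2. Replace the pairwise keys by independent uniform Reed–Solomon codewords of length $k$, with $k$ codewords of each dimension $1,\dots,k-1$. User $i$ receives the $i$-th symbol of each. With either pairwise keys or codewords, adding a $b$-th user to a set raises its entropy by $k(k-b)$. Hence the sources are twins.

In $\mathsf Z'_V$, the codewords of dimension one give all users in $[k]$ a common vector $g\in\mathbb F^k$. If user $i$ announces $\mathsf A_i+g_i$, then $\mathsf A$ is a secret key. Since $C_S\le H(\mathsf Z_0)=k$, we get $C_S=k$ and $R_S(\mathsf Z'_V)\le k$.

## V. Entropic Conditions for the Optimality of Omniscience

The equality $R_{CO}=R_H$ is a sufficient condition for optimality. For binary linear sources, it is necessary up to a logarithmic factor.

**Theorem 5.1.** *If a binary linear source has $R_S=R_{CO}$, then $R_{CO}\le\lambda_mR_H$. Consequently, every twin of it, linear or not, has $R_S\ge R_{CO}/\lambda_m$.*

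*Proof.* See Appendix B. ∎

**Theorem 5.2.** *For $m=2^d+2$ with $d\ge1$, there are binary linear twins with $R_S(\mathsf Z_V)=R_{CO}=\lambda_mR_S(\mathsf Z'_V)>0$.*

*Proof.* The twins are those of Example 5.1 below. See Appendix C-3. ∎

Any entropic sufficient condition valid for binary linear sources must therefore reject $\mathsf Z_V$, for which omniscience is optimal. Any entropic necessary condition must accept $\mathsf Z'_V$, for which omniscience costs $\lambda_m$ times too much. So the hypergraphical characterization [2, Theorem 4.3] has no entropic extension to linear sources. It first fails at four users, since $R_S=R_H$ for three.

**Example 5.1.** Let $k=2^d$ and $V=\{0,0'\}\cup[k]$. Take a sufficiently large field $\mathbb F$ of characteristic two. Arrange $[k]$ as the leaves of a complete binary tree, and identify each node with its set of leaves. We attach a uniform vector $u_B\in\mathbb F^{|B|}$ to each node $B$.

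- For a leaf $i$, the symbol $u_{\{i\}}$ is drawn independently and given to user $i$.
- For a node $B$ with children $B_1,B_2$ of size $s$, draw an independent uniform $c_B\in\mathbb F^s$. Give each user in $B$ one symbol of its Reed–Solomon encoding of length $2s$. Set
$$u_B:=(c_B,\ u_{B_1}+M_Bu_{B_2}),$$
where $M_B$ is an invertible matrix.

Let $\mathsf X_i$ be all the symbols given to user $i$, and let $\mathsf A:=u_{[k]}$. Appendix C-3 shows that the matrices can be chosen so that (4.5) holds. With an independent uniform $g\in\mathbb F^k$, set
$$\mathsf Z_0=\mathsf A,\qquad\mathsf Z_{0'}=g,\qquad\mathsf Z_i=(\mathsf X_i,g)\quad\text{for }i\in[k].$$
The twin $\mathsf Z'_V$ comes from Lemma 4.2. For it, the messages $\mathsf A_i+g_i$ make $g$ a secret key, so $C_S=k$ and $R_S(\mathsf Z'_V)\le k$. Each of the $d$ internal levels contributes $k/2$ to the entropy. Hence $H(\mathsf Z_V)=2k+kd/2$ and $R_{CO}=\lambda_mk$.

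For $d=1$ we can take $\mathbb F=\mathbb F_2$, which gives Example 2.1.

## VI. Challenges

With silent users, no finite factor is possible. Delete user 4 and $g$ from Example 2.1, and silence users 1 and 2. Both sources then have $C_S=1$. The first has $R_S=0$, with key $c$. The second has $R_S=R_{CO}=1$ by [2, Theorem 6.7].

We do not know the corresponding factor with trusted helpers. We have also not extended Theorem 5.1 to odd characteristic, since its proof uses that a line over $\mathbb F_2$ has only two points. Its sharp constant remains open when $m-2$ is not a power of two.

## Appendix A: Proofs of Theorem 4.1 and Corollary 4.1

### 1. Reducing the source block by block

Our schemes process each observation linearly and then run omniscience on the result, as in [2, Theorem 5.3] and [7]. The next lemma lets us treat the blocks separately. Its merging step is the one behind successive omniscience [12]. Let $W_C:=Z_C\cap Z_{V\setminus C}$, which has dimension $w_C$.

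**Lemma A.1.** *Let $\hat Z_i\subseteq Z_i$ be subspaces. Suppose that for every block $C$ and every partition $\mathcal Q$ of $C$, including $\{C\}$,*
$$\sum_{D\in\mathcal Q}\dim\hat Z_D-\dim(\hat Z_C+W_C)\ge(|\mathcal Q|-1)C_S.\tag{A.1}$$
*Then $R_S\le\sum_{C\in\mathcal P^*}(\dim\hat Z_C-C_S)$.*

*Proof.* The case $\mathcal Q=\{C\}$ gives $W_C\subseteq\hat Z_C$. In any relation $\sum_Cz_C=0$ with $z_C\in Z_C$, each $z_C$ lies in $W_C$. So the reduced blocks satisfy exactly the same relations as the original ones. For every partition $\mathcal P$ of $V$ into unions of blocks, it follows that
$$\sum_{B\in\mathcal P}\dim\hat Z_B-\dim\hat Z_V=\sum_{B\in\mathcal P}\dim Z_B-\dim Z_V\ge(|\mathcal P|-1)C_S,$$
with equality for $\mathcal P^*$.

Now take any partition of $V$. Let $B_1,\dots,B_l$ be the parts that meet a block $C$, and let $B$ be their union. By submodularity and (A.1),
$$\dim\hat Z_B\le\dim\hat Z_C+\sum_{i}(\dim\hat Z_{B_i}-\dim\hat Z_{B_i\cap C})\le\sum_i\dim\hat Z_{B_i}-(l-1)C_S.$$
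Merging these parts therefore does not increase the sum of $\dim\hat Z_{B'}-C_S$ over all parts $B'$. Doing this for each block leads to the case already treated.

Hence the reduced source has capacity $C_S$. Its omniscience rate is $\dim\hat Z_V-C_S=\sum_C(\dim\hat Z_C-C_S)$. ∎

### 2. Proof of Theorem 4.1

Let $r_V$ be a rational optimizer for $R_H$. By grouping samples, we may assume that $C_S$ and all $r_i$ are integers. We may also assume that $\mathbb F$ is as large as needed, because $N$ samples of a linear source form its scalar extension to the field of order $|\mathbb F|^N$.

Fix a block, ordered as $C=[k]$. Write $\mathsf Y=\mathsf Z_{V\setminus C}$, and drop the subscript from $W_C$, $w_C$ and $f_C$. By Lemma A.1, it suffices to satisfy (A.1) with $\dim\hat Z_C-C_S\le\kappa_mr(C)$.

*Relations.* For $0\le t\le k$, let
$$\mathcal R_t:=\Big\{(z_1,\dots,z_k):z_i\in Z_i,\ z_i=0\text{ for }i>t,\ \sum_iz_i\in W\Big\}.$$
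We will choose a subspace $\mathcal R\subseteq\mathcal R_k$ and let $\hat Z_i$ be its $i$-th projection.

For a partition $\mathcal Q$ of $C$, let $\sigma_{\mathcal Q}(z):=(\sum_{i\in D}z_i)_{D\in\mathcal Q}$. The image $\sigma_{\mathcal Q}(\mathcal R)$ lies in the kernel of the surjection $\bigoplus_D\hat Z_D\to(\hat Z_C+W)/W$. So (A.1) follows if
$$\dim\sigma_{\mathcal Q}(\mathcal R)\ge\tau_{\mathcal Q}:=(|\mathcal Q|-1)C_S+w.\tag{A.2}$$

Let $\mathcal Q_t$ consist of the nonempty sets $D\cap[t]$ with $D\in\mathcal Q$. The same kernel count gives
$$\dim\sigma_{\mathcal Q}(\mathcal R_t)=\sum_{D\in\mathcal Q_t}H(\mathsf Z_D)-H(\mathsf Z_{[t]}|\mathsf Y).\tag{A.3}$$

*Step 1: relations with earlier users.* For fixed $j$, the spaces $Z_j\cap(W+Z_{[t]})$ increase with $t$ and have dimensions $I(\mathsf Z_j\wedge\mathsf Y,\mathsf Z_{[t]})$. Choose $C_S-\epsilon_j$ independent vectors in $Z_j$ so that, for each $t<j$, the first $C_S-\epsilon(j,t)$ of them lie in $W+Z_{[t]}$. The *level* of a vector is the least $t$ for which it is among those first vectors.

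Complete each vector of level $t$ to an element of $\mathcal R_j$ that has this vector as its $j$-th entry and is supported on $[t]\cup\{j\}$. Let $\mathcal T_j$ be the span of these elements, and let $\mathcal T:=\sum_j\mathcal T_j$.

We claim that for every $\mathcal Q$ and $0\le t\le k$,
$$\dim\sigma_{\mathcal Q}(\mathcal T+\mathcal R_t)\ge\tau_{\mathcal Q}-r(C\setminus[t]).\tag{A.4}$$
Let $J$ be the set of least elements of those parts that are disjoint from $[t]$. Suppose $j\in J$ is the least element of $D$. Then the $D$-component of $\sigma_{\mathcal Q}$ is injective on $\mathcal T_j$, and it vanishes on $\mathcal R_t$ and on every $\mathcal T_{j'}$ with $j'<j$. Therefore
$$\dim\sigma_{\mathcal Q}(\mathcal T+\mathcal R_t)\ge\dim\sigma_{\mathcal Q}(\mathcal R_t)+\sum_{j\in J}(C_S-\epsilon_j).\tag{A.5}$$

Let $J^+$ consist of those $j\in J$ with $I(\mathsf Z_j\wedge\mathsf Y,\mathsf Z_{[j-1]})\le C_S$. By the chain rule,
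$$\sum_{j\in J}\epsilon_j\le\sum_{j\in J^+}[C_S-H(\mathsf Z_j)]+H(\mathsf Z_{J^+}|\mathsf Y,\mathsf Z_{[t]}).$$
Apply (4.2) to $\mathcal Q_t$ together with the singletons of $J^+$. By (A.3), this gives
$$|\mathcal Q_t|C_S-\dim\sigma_{\mathcal Q}(\mathcal R_t)+\sum_{j\in J}\epsilon_j\le f-r([t])-r(J^+).\tag{A.6}$$
Since $|\mathcal Q|=|\mathcal Q_t|+|J|$, inequalities (A.5) and (A.6) prove (A.4).

*Step 2: generic relations.* For each $s\in[k]$, add $r_s$ elements of $\mathcal R_s$ to $\mathcal T$. Let $\mathcal R$ be the resulting span.

For a fixed $\mathcal Q$, choose the elements in order of $s$, enlarging the image under $\sigma_{\mathcal Q}$ whenever possible. At stage $s$, either the dimension of the image grows by $r_s$, or the image comes to contain $\sigma_{\mathcal Q}(\mathcal T+\mathcal R_s)$. By (A.4) and induction, the dimension after stage $s$ is at least $\tau_{\mathcal Q}-r(C\setminus[s])$. So (A.2) can be met for this $\mathcal Q$.

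Hence some minor of order $\tau_{\mathcal Q}$ is a nonzero polynomial in the coordinates of the added elements. Over a large enough field, one choice makes these polynomials nonzero for all $\mathcal Q$ at once.

*Step 3: cost.* A relation with at most $t+1$ nonzero entries adds at most $t$ dimensions to $\hat Z_C$ modulo $W$. The levels for user $j$ sum to $\sum_{t=0}^{j-2}[\epsilon(j,t)-\epsilon_j]$. Thus
$$\dim\hat Z_C-C_S\le w-C_S+\sum_{j=1}^k\sum_{t=0}^{j-2}\epsilon(j,t)+\sum_{s=1}^k(s-1)r_s.\tag{A.7}$$

Now order $C$ uniformly at random. For $j>t$, the quantity $\epsilon(j,t)$ has the same distribution as $\epsilon_{t+1}$. Some ordering therefore satisfies
$$\dim\hat Z_C-C_S\le w-C_S+(k-1)\,\mathbb E\sum_j\epsilon_j+\frac{k-1}2r(C).\tag{A.8}$$
Taking $t=0$ and $\mathcal Q$ the partition into singletons in (A.6) gives, for every ordering,
$$\sum_j\epsilon_j\le f-r(J^+).\tag{A.9}$$

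Recall that $r(C)=(w-C_S)+f$, where both terms are nonnegative. There are three cases.

- If $k=1$, the right side of (A.8) is at most $r(C)\le\kappa_mr(C)$.
- If $2\le k\le m-2$, it is at most $\frac32(k-1)r(C)\le\frac32(m-3)r(C)\le\kappa_mr(C)$.
- If $k=m-1$, then $w=C_S$ and $f=r(C)$. The first user always belongs to $J^+$, because $I(\mathsf Z_1\wedge\mathsf Y)\le w$. So (A.9) gives $\mathbb E\sum_j\epsilon_j\le\frac{k-1}kr(C)$, and the right side of (A.8) is at most
$$\Big[\frac{(k-1)^2}k+\frac{k-1}2\Big]r(C)=\kappa_mr(C).$$

Summing over the blocks completes the proof. ∎

### 3. Proof of Corollary 4.1

Let $\rho:=w-C_S+\sum_j\epsilon_j$. Inequality (A.9) uses only (4.2) and the chain rule, so it holds for every finite source. It gives $\rho\le r(C)$, and hence $R_G\le R_H$.

For a linear source, (A.5) with $t=0$ gives $\dim\sigma_{\mathcal Q}(\mathcal T)\ge\tau_{\mathcal Q}-\rho$. Also, (A.3) and (3.1) give $\dim\sigma_{\mathcal Q}(\mathcal R_k)\ge\tau_{\mathcal Q}$. So in Step 2 it suffices to add $\rho$ generic elements of $\mathcal R_k$.

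The greedy order has $\epsilon(j,t)\le\epsilon_{t+1}$. The count in Step 3 then yields
$$\dim\hat Z_C-C_S\le w-C_S+(k-1)\sum_j\epsilon_j+(k-1)\rho\le2(m-2)\rho.$$
Now apply Lemma A.1. ∎

## Appendix B: Proof of Theorem 5.1

The proof splits each block recursively. Similar recursions occur in private and distributed function computation [15], [16].

Let $\mathbb F=\mathbb F_2$, and fix a block $C$. For $B\subseteq C$, let $X_B$ be the space of values of $\mathsf Z_C$ that vanish outside $B$. Let $T_B\subseteq X_B$ consist of those values that can occur together with $\mathsf Z_{V\setminus C}=0$. Then
$$\dim X_B=H(\mathsf Z_B|\mathsf Z_{C\setminus B}),\qquad\dim T_B=H(\mathsf Z_B|\mathsf Z_{V\setminus B}).$$

**Lemma B.1.** *If $R_S=R_{CO}$ and $T_B\ne\{0\}$, then $B$ has a partition into two nonempty sets $B_1,B_2$ with $T_B\subseteq X_{B_1}\oplus X_{B_2}$.*

*Proof.* Suppose not. List a basis of $T_B$ as a sequence $t$ of length $n$, and regard $t$ as a value of $\mathsf Z_C^n$. Let each user $i\in C$ keep only those forms of $\mathsf Z_i^n$ that vanish at $t_i$.

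All the kept forms vanish at a value $x$ exactly when $x_i\in\{0,t_i\}$ for every $i\in C$. Such an $x$ is the restriction of $t$ to some $B_1\subseteq B$. If $B_1$ were nonempty and proper, every basis vector would split across $B_1$ and $B\setminus B_1$, contrary to our supposition. Hence $x\in\{0,t\}$.

The kept forms thus span the hyperplane of forms that vanish at $t$. This hyperplane contains all $n$ copies of $W_C$, because $t$ can occur with $\mathsf Z^n_{V\setminus C}=0$.

Leave the other blocks unchanged, and append $N$ unprocessed samples. We check (A.1) for the resulting $(n+N)$-fold source. It holds for the other blocks by (3.1), and for $\mathcal Q=\{C\}$ by the previous paragraph. For any other partition $\mathcal Q$ of $C$, its left side is at least $N(|\mathcal Q|-1)I(\mathsf Z_C)$. By (3.1), this exceeds $(n+N)(|\mathcal Q|-1)C_S$ when $N$ is large.

Lemma A.1 now gives $(n+N)R_S\le(n+N)R_{CO}-1$, a contradiction. ∎

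Assume $R_S=R_{CO}$, and let $r_V$ attain $R_H$. We show by induction on $|B|$ that
$$\dim T_B\le\tfrac12r(B)\log_2|B|.\tag{B.1}$$
This is clear if $T_B=\{0\}$. Otherwise split $B$ by Lemma B.1.

Restriction to $B_1$ maps $T_B$ into $X_{B_1}/T_{B_1}$, with kernel $T_{B_1}\oplus T_{B_2}$. The target has dimension $I(\mathsf Z_{B_1}\wedge\mathsf Z_{V\setminus C}|\mathsf Z_{C\setminus B_1})$, which is at most $r(B_1)$ by (4.3). By symmetry,
$$\dim T_B\le\dim T_{B_1}+\dim T_{B_2}+\min\{r(B_1),r(B_2)\}.$$
Since $|B|^2\ge4|B_1||B_2|$, we have
$$\min\{r(B_1),r(B_2)\}\le\tfrac12\sum_{i=1}^2r(B_i)\log_2\frac{|B|}{|B_i|}.$$
Together with the induction hypothesis, this proves (B.1).

By (3.1), block $C$ contributes $w_C-C_S+\dim T_C$ to $R_{CO}$. If $|C|\le m-2$, this is at most $\lambda_mr(C)$, by (B.1) and $f_C\ge0$. If $|C|=m-1$, then $w_C=C_S$, and the contribution is at most $\frac12r(C)\log_2(m-1)\le\lambda_mr(C)$. Summing over the blocks gives $R_{CO}\le\lambda_mR_H$. ∎

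## Appendix C: Proofs of Theorems 4.2 and 5.2

Fix a capacity-achieving scheme, so that $\log|K|=nC_S+o(n)$. Put $\mathsf L:=(\mathsf K,\mathsf F)$. Inside information quantities involving $\mathsf K$ or $\mathsf F$, source variables denote their $n$-fold extensions.

### 1. A common converse step

**Lemma C.1.** *Let $C\subseteq V$ be such that $H(\mathsf Z_j)=C_S$ for every $j\notin C$. Then the following hold.*

*(a) $H(\mathsf Z_j|\mathsf L)=o(n)$ for $j\notin C$.*

*(b) For every function $\mathsf G$ of $\mathsf Z_V^n$ and every partition $\mathcal Q$ of $C$,*
$$\sum_{D\in\mathcal Q}I(\mathsf L\wedge\mathsf Z_D|\mathsf G)\ge I(\mathsf L\wedge\mathsf Z_V|\mathsf G)+(|\mathcal Q|-1)H(\mathsf K|\mathsf F,\mathsf G)-o(n).$$

*(c) $H(\mathsf F)\ge I(\mathsf L\wedge\mathsf Z_V)-nC_S-o(n)$.*

*Proof.* Fixing any prefix of the transcript restricts each pair $(\mathsf U_i,\mathsf Z_i^n)$ separately. Given the source and that prefix, the $\mathsf U_i$ are therefore independent. Moreover, the law of $\mathsf U_i$ depends only on $\mathsf Z_i^n$ and the prefix.

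In particular, given $(\mathsf Z_i^n,\mathsf F)$, user $i$'s estimate of the key is independent of any other user's estimate. Fano's inequality gives
$$H(\mathsf K|\mathsf Z_i,\mathsf F)=o(n)\qquad\text{for all }i\in V.\tag{C.1}$$

For $j\notin C$, secrecy and (C.1) give $I(\mathsf K\wedge\mathsf Z_j|\mathsf F)=nC_S-o(n)$. On the other hand,
$$nC_S=I(\mathsf F\wedge\mathsf Z_j)+I(\mathsf K\wedge\mathsf Z_j|\mathsf F)+H(\mathsf Z_j|\mathsf L).$$
This proves (a), and it also shows that $I(\mathsf F\wedge\mathsf Z_j)=o(n)$.

Let $\mathsf F_t$ be the $t$-th message, sent by user $i$. Given $\mathsf Z_i^n$ and the earlier messages $\mathsf F_{<t}$, it is independent of the source. Consider the term $I(\mathsf F_t\wedge\mathsf Z_V|\mathsf F_{<t},\mathsf G)$.

- If $i\in D\in\mathcal Q$, the term equals $I(\mathsf F_t\wedge\mathsf Z_D|\mathsf F_{<t},\mathsf G)$.
- If $i\notin C$, it is at most $I(\mathsf F_t\wedge\mathsf Z_i|\mathsf F_{<t})$. These bounds sum to at most $\sum_{j\notin C}I(\mathsf F\wedge\mathsf Z_j)=o(n)$.

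Hence $I(\mathsf F\wedge\mathsf Z_V|\mathsf G)\le\sum_DI(\mathsf F\wedge\mathsf Z_D|\mathsf G)+o(n)$. By (C.1), replacing $\mathsf F$ by $\mathsf L$ adds $H(\mathsf K|\mathsf F,\mathsf G)-o(n)$ to each of these mutual informations. This proves (b).

Part (c) follows from $H(\mathsf L)\le H(\mathsf F)+\log|K|$. ∎

### 2. Proof of Theorem 4.2

Consider $\mathsf Z_V$ of Example 4.1, for which Lemma C.1 applies with $C=[k]$. We decompose the information in $\mathsf L$ edge by edge, in the spirit of the hypergraphical converse [5, Theorem 4.3].

Call each additive sharing an *edge*. Each pairwise key symbol also counts as an edge, being a sharing of zero between two users. Write $|e|\ge2$ for the number of users of an edge $e$, and $\mathsf E_e=(\mathsf E_{e,i})_{i\in e}$ for its shares. Given $\mathsf A$, the edges are independent, and any $|e|-1$ shares of $e$ are independent and uniform.

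Order the edges by nondecreasing size, and define $x_e\ge0$ by
$$n(|e|-1)x_e:=I(\mathsf L\wedge\mathsf E_e|\mathsf A,\mathsf E_{<e}).$$
By independence, the terms $I(\mathsf L\wedge\mathsf E_{e,i}|\mathsf A,\mathsf E_{<e})$ summed over any $|e|-1$ users of $e$ total at most $n(|e|-1)x_e$. Averaging over the omitted user gives
$$\sum_{i\in e}I(\mathsf L\wedge\mathsf E_{e,i}|\mathsf A,\mathsf E_{<e})\le n|e|x_e.\tag{C.2}$$

For $2\le j\le k$, let $\mathsf G_j$ consist of $\mathsf A_1,\dots,\mathsf A_{j-1}$ and all edges of size less than $j$. A single share $\mathsf E_{e,i}$ is independent of $\mathsf A$ and of all other edges. So in the chain rule expansion of $I(\mathsf L\wedge\mathsf Z_i|\mathsf G_j)$ over user $i$'s shares, enlarging the conditioning to $(\mathsf A,\mathsf E_{<e})$ can only increase each term. With (C.2), this gives
$$\sum_{i\in[k]}I(\mathsf L\wedge\mathsf Z_i|\mathsf G_j)\le n\sum_{|e|\ge j}|e|x_e.$$
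By Lemma C.1(a),
$$I(\mathsf L\wedge\mathsf Z_V|\mathsf G_j)=n(k-j+1)+n\sum_{|e|\ge j}(|e|-1)x_e-o(n).$$
Lemma C.1(b), applied to the partition into singletons, now gives
$$\sum_{|e|\ge j}x_e\ge k-j+1+\frac{k-1}nH(\mathsf K|\mathsf F,\mathsf G_j)-o(1).\tag{C.3}$$

For $j=2$ we have $\mathsf G_2=\mathsf A_1$, so $H(\mathsf K|\mathsf F,\mathsf G_2)\ge n(k-1)-o(n)$. The right side of (C.3) is then at least $k(k-1)-o(1)$. For $j\ge3$ we drop the entropy term. By parts (a) and (c) of Lemma C.1,
$$\begin{aligned}\frac1nH(\mathsf F)+o(1)&\ge\sum_e(|e|-1)x_e=\sum_{j=2}^k\sum_{|e|\ge j}x_e\\&\ge k(k-1)+\frac{(k-1)(k-2)}2-o(1)=\kappa_mk-o(1).\end{aligned}$$

Combining this with Theorem 4.1 and Example 4.1,
$$\kappa_mk\le R_S(\mathsf Z_V)\le\kappa_mR_H\le\kappa_mR_S(\mathsf Z'_V)\le\kappa_mk.$$
Equality holds throughout. ∎

### 3. Proof of Theorem 5.2

*Choice of the matrices.* We show by induction that, for every node $B$ and every $S\subseteq B$, the forms of $u_B$ that $S$ can compute from its symbols in the subtree of $B$ make up a space of dimension $|S|$. This is clear at the leaves. At the root it is (4.5).

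Let $B$ have children $B_1,B_2$ of size $s$. The two subtrees and $c_B$ are independent. So $S$ can compute a form $\beta c_B+\alpha u_{B_1}+\alpha M_Bu_{B_2}$ exactly when it can compute each of the three terms.

The admissible $\beta$ form a space of dimension $\min\{|S|,s\}$. By induction, $\alpha$ must lie in a subspace of dimension $|S\cap B_1|$, and $\alpha M_B$ in one of dimension $|S\cap B_2|$. For a generic invertible $M_B$, the admissible $\alpha$ form a space of dimension $(|S|-s)^+$. Over a large enough field, one $M_B$ achieves this for all $S$. The two dimensions sum to $|S|$, as required.

*Converse.* Lemma C.1 applies to $\mathsf Z_V$ with $C=[k]$. Part (a) gives $H(g,u_{[k]}|\mathsf L)=o(n)$. We show by induction on depth that $H(u_B|\mathsf L)=o(n)$ for every node $B$.

Suppose this holds up to depth $\ell<d$. Let $\mathsf G$ consist of $g$ and all $c_B$ of depth at most $\ell$. Then $H(\mathsf G|\mathsf L)=o(n)$.

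Let $\mathcal Q$ be the set of nodes at depth $\ell+1$. Given $\mathsf G$, the variables $\mathsf Z_D$ for $D\in\mathcal Q$ are independent, and together they determine $\mathsf Z_V$. Lemma C.1(b) therefore gives
$$\sum_{D\in\mathcal Q}H(\mathsf Z_D|\mathsf L,\mathsf G)-H(\mathsf Z_{[k]}|\mathsf L,\mathsf G)=o(n).$$
In particular, $I(\mathsf Z_{B_1}\wedge\mathsf Z_{B_2}|\mathsf L,\mathsf G)=o(n)$ for the children $B_1,B_2$ of any node $B$ at depth $\ell$.

Each $u_{B_i}$ is a function of $\mathsf Z_{B_i}$. Also, $u_{B_1}$ and $u_{B_2}$ determine each other given $u_B$, because $M_B$ is invertible. Thus
$$H(u_{B_1}|\mathsf L,\mathsf G)\le I(\mathsf Z_{B_1}\wedge\mathsf Z_{B_2}|\mathsf L,\mathsf G)+H(u_B|\mathsf L)=o(n).$$
The same holds for $u_{B_2}$. Since $H(\mathsf G|\mathsf L)=o(n)$, the induction is complete.

The vectors $u_B$ and $g$ determine the source, so $H(\mathsf Z_V|\mathsf L)=o(n)$. Lemma C.1(c) then gives $R_S(\mathsf Z_V)=R_{CO}=\lambda_mk$. Finally, Theorem 5.1 gives $R_S(\mathsf Z'_V)\ge k$, which matches the scheme in Example 5.1. ∎
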